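# Limited Records and Misspecified Learning: A Fragility Result and a Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bohren and Hauser show that observational learning survives small errors in agents' models when the whole history is observed. We determine how much of the history this requires in a binary model. Some agents follow their private signals. The others share a model, believe that they form at least half of the population, and observe a window of recent actions that grows regularly and faster than logarithmically. With a correct model, they learn the state almost surely. This conclusion is robust to small misspecification if and only if the window covers a positive limiting fraction $\rho$ of the history. The largest tolerable error, in relative entropy per action, is asymptotic to $D\rho$ as $\rho\to0$, for an explicit constant $D$. When $\rho=0$, an arbitrarily small overestimate of the share of independent agents produces incorrect learning with positive probability, although that probability vanishes with the error. Rare partial deletions of the record restore robustness. The fragility also arises with slowly growing generations and random samples.

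KEYWORDS: Social learning, model misspecification, robustness, limited memory

## 1 Introduction

A consumer who chooses between two products can see what recent customers bought, but rarely what all earlier customers bought. To interpret this record, she needs a view about how many customers used their own judgment and how many followed the crowd. That view is unlikely to be exactly right.

Bohren (2016) and Bohren and Hauser (2017, 2021) show that it need not be. Suppose that a positive share of agents are *autarkic*, meaning that they act on their private signals alone. Then the remaining, *sociable*, agents learn the state almost surely whenever their models are approximately correct. This result is a leading justification for the correctly specified model. It assumes that every past action remains visible forever.

We ask whether the result survives when old actions leave the record. There are two states and two actions, and the sociable agents share one model. Agent $t$ sees the last $d_t$ actions in order. The window grows regularly and faster than $\log t$, and $d_t/t\to\rho$. For the negative results, we assume that the perceived share of autarkic agents is at most one half. Private signals may be bounded or unbounded.

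Under correct specification, all of these windows yield almost sure learning. Theorem 1 shows that learning is robust if and only if $\rho>0$. Even a record of the last $t/\log t$ actions is too short. The theorem also gives the exact first-order size of the tolerable error as $\rho\to0$.

Theorem 2 shows that the failure needs no exotic perturbation. When $\rho=0$, every slight overestimate of the autarkic share leads, in at least one state and with positive probability, to certainty in the wrong state. This probability tends to zero with the error. What fails is the almost sure guarantee that holds with the full history.

The reason is that a herd inherits credibility from evidence that is no longer visible. During a herd, autarkic agents dissent at a low rate if the herd is right and at a high rate if it is wrong. An agent who sees everything asks which rate fits better. Her threshold lies strictly between the two, which leaves a margin for error. An agent who sees a window also infers that the herd has passed her predecessors' scrutiny, so she requires more dissent before abandoning it. As the record turns over again and again, the required dissent rises all the way to the rate that a wrong herd is expected to generate. Rational inference uses up the whole margin.

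This suggests a remedy. Theorem 3 shows that occasionally deleting most of the record restores robustness when $\rho=0$. The deletions must recur, but can be arbitrarily rare. Theorems 4 and 5 establish the fragility for slowly growing generations and slowly growing random samples.

The technical difficulty is that beliefs no longer follow a recursion in the likelihood ratio, and are not a martingale even under correct specification. The local stability analysis of Bohren and Hauser is therefore unavailable. We instead find the exponential rate at which equilibrium errors decay in the window length, without solving for the equilibrium. We then show that any population that expects to be this accurate is fragile.

Several papers find other sources of fragility. Frick, Iijima, and Ishii (2020) obtain a severe failure of social learning with a rich state space. Frick, Iijima, and Ishii (2023) show that learning can be fragile when observations become uninformative near certainty. Arieli et al. (2023) study misperceived signal tails in such a setting. Acemoglu, Chernozhukov, and Yildiz (2016) and Jackson, Malladi, and McAdams (2026) trace fragility to failures of identification. Here there are two states, every observed action is uniformly informative, and the same population learns robustly from the full history. Dasaratha and He (2020) study how the observation network affects naive agents, whose models are far from correct.

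Learning from limited records has been studied under correct specification by Hellman and Cover (1970), Drakopoulos, Ozdaglar, and Tsitsiklis (2013), and Antic and Pei (2026). Zhang et al. (2013) treat growing windows. We borrow two ideas from the literature on networks. One is to bound a Bayesian's error by that of a simple imitation rule (Banerjee and Fudenberg 2004; Acemoglu et al. 2011). The other is that agents who observe one another are jointly informative to an outsider (Lobel and Sadler 2016).

Section 2 presents the model, Section 3 the main results, and Section 4 the applications. The lemmas and the results of Section 4 are proved in the Appendix.

## 2 The Framework

### 2.1 The Model

The state $\omega\in\{L,R\}$ has a uniform prior. Agents $t=1,2,\dots$ each choose an action $a_t\in\{L,R\}$ and wish to match the state.

**Information.** Agent $t$ receives a private signal $s_t\in(0,1)$, normalized to equal the posterior probability of $L$ that it induces. Given $\omega$, signals are i.i.d. with law $F^\omega$. The laws $F^L$ and $F^R$ are distinct and mutually absolutely continuous. There are no public signals.

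The agent knows $t$ and observes $h_t=(a_j)_{j\in W_t}$, where
$$W_t=\{b_t,\dots,t-1\},\qquad d_t=t-b_t .$$
The sequence $(b_t)$ is deterministic, commonly known and nondecreasing. We call it the *record*.

**Definition 1.** A record is *regular with coverage* $\rho\in[0,1]$ if $d_t$ is nondecreasing, $d_t/\log t\to\infty$, $d_t/t\to\rho$ and, in case $\rho=0$, $d_{b_t}/d_t\to1$.

**Types.** Each agent is independently and privately autarkic with probability $\alpha\in(0,1)$, and sociable otherwise. An autarkic agent chooses $L$ if and only if $s_t\ge1/2$. Sociable agents take it to be common knowledge that the autarkic share is $\hat\alpha\in(0,1)$.

**Assumption 1.** $\hat\alpha\le1/2$.

### 2.2 The Individual Decision Problem

Let $\hat P^\omega$ be the perceived law of actions in state $\omega$. A sociable agent forms the likelihood ratio
$$\lambda_t=\hat P^L(h_t)/\hat P^R(h_t)$$
and chooses $L$ if and only if $\lambda_ts_t\ge1-s_t$. Nothing below depends on the direction in which ties are broken, so the states play symmetric roles.

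Put $g^\omega(\lambda)=F^\omega(\{s:\lambda s\ge1-s\})$ and $q^\omega=g^\omega(1)$. The perceived probability of action $L$, given the full history, is
$$\hat\psi^\omega(\lambda_t)=\hat\alpha q^\omega+(1-\hat\alpha)g^\omega(\lambda_t).$$
This defines $\hat P^\omega$ and $\lambda_t$ recursively. The true law $P^\omega_\alpha$ replaces $\hat\alpha$ by $\alpha$ in this formula and keeps the same functions $\lambda_t$.

The normalization of signals implies that $0<q^R<q^L<1$, that $g^L\ge g^R$, and that $1-g^L(\lambda)\le1/\lambda$. Both functions $g^\omega$ are nondecreasing and tend to one as $\lambda\to\infty$.

Learning is *correct* if $\lambda_t\to\infty$ in state $L$, or $\lambda_t\to0$ in state $R$. It is *incorrect* if the opposite limit obtains, and *complete* if it is almost surely correct.

To allow errors beyond those in $\alpha$, let
$$K(u,v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}.$$

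**Definition 2.** A law $P$ of the action sequence is *$\delta$-close in state $\omega$* if, after every history,
$$K\big(P(a_t=L\mid a_1,\dots,a_{t-1}),\,\hat\psi^\omega(\lambda_t)\big)\le\delta .$$
The *radius of robustness* $\delta^*$ is the supremum of the $\delta\ge0$ for which learning is complete, in both states, under every $\delta$-close law.

### 2.3 Examples

**Records.** Windows of length $(\log t)^2$, $t/\log t$ or $t^\beta$ with $0<\beta<1$, rounded to integers for large $t$, are regular with coverage zero. The full history has coverage one.

**Misspecification.** Like Theorem 3 of Bohren and Hauser (2017), Definition 2 compares true and perceived action probabilities. It covers a small error in the autarkic share, a small total variation error in the signal laws, and a small unnoticed share of types with arbitrary behavior.

## 3 Learning Dynamics

### 3.1 Dissent and Error

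Suppose that all sociable agents choose $a$. The perceived rate of dissent from this herd is $p_a$ if the herd is right and $r_a$ if it is wrong, where
$$p_L=\hat\alpha(1-q^L),\quad r_L=\hat\alpha(1-q^R),\quad p_R=\hat\alpha q^R,\quad r_R=\hat\alpha q^L .$$
Define
$$\kappa=\hat\alpha(q^L-q^R),\qquad c_0=\kappa^2/2,\qquad p=\min_a p_a,\qquad D=\min_aK(r_a,p_a).$$
We label the states so that $D=K(r_L,p_L)$.

Each action has perceived probability at least $p$ after every history. This explains the logarithm in Definition 1. If $d_t=o(\log t)$, the windows at dates $\lfloor n^{3/2}\rfloor$ are eventually disjoint. The $n$th gives $\lambda\ge1$ with conditional probability at least $1/n$ for large $n$. By the conditional Borel–Cantelli lemma, learning then fails in state $R$ even under correct specification.

For a set $S$ of realizations of $h_t$, let
$$e_t(S)=\sum_{h\in S}\min\{\hat P^L(h),\hat P^R(h)\},$$
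and write $e_t$ when $S$ contains all realizations. Thus $e_t/2$ is the perceived error probability of the best guess based on the window. Directly from the definition,
$$\hat P^L(\lambda_t<M)\le Me_t\qquad\text{for }M\ge1. \tag{1}$$

### 3.2 Main Results

**Theorem 1.** *Let the record be regular with coverage $\rho$.*

1. *Learning is complete under correct specification, and $\delta^*\ge c_0\rho$.*
2. *Under Assumption 1, $\delta^*>0$ if and only if $\rho>0$.*
3. *Under Assumption 1, for every $\varepsilon>0$ there is a $\rho_0>0$, depending only on $\varepsilon$, $\hat\alpha$ and the signal laws, such that*
$$|\delta^*/\rho-D|\le\varepsilon\qquad\text{whenever }0<\rho<\rho_0 .$$

The next result describes what happens at zero coverage.

**Theorem 2.** *Let Assumption 1 hold, and let the record be regular with coverage zero.*

1. *In state $R$, incorrect learning has positive probability under $P_\alpha^R$ if*
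$$K\big(\alpha(1-q^R),p_L\big)<D. \tag{2}$$
*This holds for every $\alpha\in[\hat\alpha p_L/r_L,\ \hat\alpha)$.*
2. $\liminf_t\,(-\log e_t)/d_t=D$.
3. *The probability of correct learning tends to one as $\delta\to0$, uniformly over $\delta$-close laws.*

To interpret (2), let $x=\alpha(1-q^R)$ be the true dissent rate in a wrong herd. With the full history, the criterion of Bohren and Hauser for incorrect learning is $K(x,p_L)<K(x,r_L)$. The wrong state must fit the data better than the true one. Condition (2) reads $K(x,p_L)<K(r_L,p_L)$. The wrong state need only fit less badly than agents expect a wrong state to fit.

For example, take $\hat\alpha=0.1$, $q^L=3/4$ and $q^R=1/4$. With the full history, incorrect learning requires $\alpha$ to be below about $0.061$. With any regular record of coverage zero, it has positive probability for every $\alpha\in(0,0.1)$.

### 3.3 Proof of Theorems 1 and 2

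We use four lemmas. The first says that every observed action is informative, although it depends on actions that the observer cannot see.

**Lemma 1.** *For any record, if membership in $S$ does not depend on the last $n$ entries of $h_t$, then*
$$e_t(S)\le\sqrt{\hat P^L(S)\hat P^R(S)}\;e^{-c_0n}.$$
*In particular, $e_t\le e^{-c_0d_t}$.*

The second lemma is the main step. It raises the exponent from $c_0$ to nearly $D$ when coverage is small. Let $D'=\min_aK(1/2,p_a)$. Assumption 1 gives $r_a<1/2$, and so $D'>D$.

**Lemma 2.** *Let Assumption 1 hold, and let the record be regular with coverage $\rho\le1/8$. Suppose that $\zeta\in(0,1/2]$, $\eta>0$, $G\in(0,D)$ and $x_a\in(p_a+2\eta,r_a)$ satisfy, for both $a$,*

- *(i) $K(x_a-2\eta,p_a)\ge G$;*
- *(ii) $K(x_a,r_a)>(1+\zeta)\rho D$;*
- *(iii) $\mu:=\min\{c_0\eta,\ \zeta^2/2,\ p^2,\ D'-D\}>4\rho D$.*

*Then $e_t=O(e^{-Gd_t})$.*

The third is a standard change of measure.

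**Lemma 3.** *Let $P$ and $Q$ be laws of $n$ actions, with all one-step conditional probabilities under $Q$ at least $p$. Let $k_j$ be the relative entropy of the conditional law of action $j$ under $P$ with respect to that under $Q$. For each $\varepsilon>0$ there is a $c=c(\varepsilon,p)>0$ such that, for every event $E$ and every $k\ge0$,*
$$P(E\text{ and }k_j\le k\text{ for all }j)\le e^{(k+\varepsilon)n}Q(E)+e^{-cn}.$$

The fourth turns a small perceived error into persistence of a herd, whatever the true state. Call date $t$ *confident* if $\lambda_t\ge t$. Put $\bar e_t=\max_{b_t\le j\le t}e_j$.

**Lemma 4.** *Let $b_t\to\infty$, $d_t/\log t\to\infty$ and $0\le k<\Gamma$. Let $P$ be a law such that, at every confident date $j\ge j_0$,*
$$K\big(P(a_j=R\mid a_1,\dots,a_{j-1}),\,p_L\big)\le k. \tag{3}$$

1. *There are $c>0$ and $t_0$, uniform over such $P$, such that every $t\ge t_0$ with $\bar e_t\le e^{-\Gamma d_t}$ satisfies*
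$$P(\text{all dates in }W_t\text{ are confident and }t\text{ is not})\le2e^{-cd_t}.$$
2. *If $\bar e_t\le e^{-\Gamma d_t}$ for all large $t$, and every finite history has positive probability under $P$, then $P(\lambda_t\to\infty)>0$.*

At a confident date $j$, each action's perceived probability in state $L$ is at most $1+1/(pj)$ times its probability in a herd with dissent rate $p_L$. Therefore
$$\text{every law that is $\delta$-close in state $L$ satisfies (3) with }k=\delta+1/(pj_0). \tag{4}$$

**Proof of Theorem 1.1.** By (1) and Lemma 1, $\sum_t\hat P^L(\lambda_t<t)<\infty$. Hence learning is complete under $\hat P^L$.

Now suppose that $e_t=O(e^{-Gd_t})$ and that $P$ is $\delta$-close in state $L$, with $\delta<\rho G$. Lemma 3, applied to the first $t$ actions, gives
$$P(\lambda_t<t)\le e^{(\delta+\varepsilon)t}\,t\,e_t+e^{-ct}.$$
This is summable for small $\varepsilon$. State $R$ is symmetric, so
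$$e_t=O(e^{-Gd_t})\quad\text{implies}\quad\delta^*\ge\rho G. \tag{5}$$
Take $G=c_0$. ∎

**Proof of Theorem 2.** When $\rho=0$, conditions (ii) and (iii) of Lemma 2 are automatic. For any $G<D$, condition (i) holds with $x_a$ near $r_a$ and $\eta$ small. By regularity, for every $\Gamma<D$ we have $\bar e_t\le e^{-\Gamma d_t}$ for large $t$.

*Part 1.* Under $P^R_\alpha$, the probability of $R$ at a confident date $j$ is within $1-g^R(j)$ of $\alpha(1-q^R)$. So (2) gives (3) for some $k<D$ and some $j_0$. Lemma 4.2 applies. If $\alpha\in[\hat\alpha p_L/r_L,\hat\alpha)$, then $\alpha(1-q^R)\in[p_L,r_L)$, and (2) holds.

*Part 2.* We have shown that the lower limit is at least $D$. If it were larger, then $\bar e_t\le e^{-\Gamma d_t}$ would hold eventually for some $\Gamma>D$. The law $\hat P^R$ satisfies (3) at large dates for any $k>K(r_L,p_L)=D$. Lemma 4.2 would give $\hat P^R(\lambda_t\to\infty)>0$, contrary to Theorem 1.1.

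*Part 3.* Consider state $L$ and $\delta\le D/4$, and fix $\varepsilon>0$. Choose $T$ so large that all dates in $[b_T,T]$ are confident with $\hat P^L$-probability at least $1-\varepsilon$. By (4) and Lemma 4.1, we can also require the following of every $\delta$-close law: the probability that these dates are confident and some later date is not is at most $\varepsilon$. By Pinsker's inequality, the laws of the first $T$ actions differ by at most $\sqrt{T\delta/2}$ in total variation. Learning is therefore correct with probability at least $1-2\varepsilon-\sqrt{T\delta/2}$. State $R$ is symmetric. ∎

**Proof of Theorem 1.2 and 1.3.** The law $P^\omega_\alpha$ is $\delta$-close with $\delta=(\alpha-\hat\alpha)^2/(p(1-p))$. Part 2 thus follows from Part 1 and Theorem 2.1.

For Part 3, fix $\zeta\in(0,1/2]$. For small $\rho>0$, define $\eta$, $x_a<r_a$ and $G$ by
$$\eta=5\rho D/c_0,\qquad K(x_a,r_a)=(1+2\zeta)\rho D,\qquad G=\min_aK(x_a-2\eta,p_a).$$
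As $\rho\to0$, we have $x_a\to r_a$ and $G\to D$, and the hypotheses of Lemma 2 hold. By (5), $\delta^*\ge\rho(D-o(1))$.

For the upper bound, suppose that $L$ attains the minimum defining $G$. The other case is symmetric. The derivative of $K(\cdot,p_L)$ is positive at $r_L$. So there is a constant $C>0$, independent of $\rho$, such that $x=x_L-2\eta-C\rho$ satisfies
$$K(x,p_L)<(1-2\rho)G$$
for small $\rho$. The derivative of $K(\cdot,r_L)$ vanishes at $r_L$, and $x_L-x=O(\rho)$. Hence
$$K(x,r_L)=(1+2\zeta)\rho D+o(\rho).$$

Put $\alpha=x/(1-q^R)$. Let $P$ use the conditional probabilities of $P_\alpha^R$ when $\lambda_t\ge1$, and those of $\hat P^R$ otherwise. When $\lambda_t\ge1$, the pair of true and perceived probabilities of $L$ is a convex combination of $(q^R,q^R)$ and $(1-x,1-r_L)$. By joint convexity of $K$, the law $P$ is $K(x,r_L)$-close in state $R$.

Since $d_{b_t}/d_t\to1-\rho$, we have $\bar e_t\le e^{-(1-2\rho)Gd_t}$ for large $t$. Under $P$, the probability of $R$ at confident dates tends to $x$. Lemma 4.2 gives $P(\lambda_t\to\infty)>0$. Thus $\delta^*\le(1+2\zeta)\rho D+o(\rho)$. The terms $o(\cdot)$ depend on the record only through $\rho$, and $\zeta$ was arbitrary. ∎

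The proof also gives a square-root law for errors in the autarkic share. The value of $\alpha$ just constructed satisfies $\hat\alpha-\alpha=O(\sqrt\rho)$, and Lemma 4.2 applies equally to $P_\alpha^R$. Together with Theorem 1.1, this shows that the smallest such error that defeats complete learning is of exact order $\sqrt\rho$ as $\rho\to0$.

## 4 Applications

### 4.1 Purging the Record

**Set-up.** A platform has a regular record with coverage zero. It announces infinitely many dates $T_1<T_2<\cdots$ with $T_{n+1}\ge2T_n$. At date $T_n$ it permanently deletes all but the last $u_n$ actions, where
$$u_n/\log T_n\to\infty,\qquad u_n/d_{T_n}\to0.$$
Such integers $u_n$ exist for any choice of dates. The window then refills. Formally, the purged record is
$$\tilde b_t=\max\Big\{b_t,\ \max_{n:\,T_n\le t}(T_n-u_n)\Big\}.$$

**Theorem 3.** *For every $\hat\alpha\in(0,1)$, the purged record has radius of robustness at least*
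$$\delta_0=\frac{c_0}{1+8\log(1/p)/c_0}>0 .$$

The bound depends neither on the original record nor on how rare the purges are. No agent sees more than before, and the platform needs no information about the state or the misspecification.

A purge limits the credibility that a herd can inherit, because $u$ actions can produce a likelihood ratio of at most $p^{-u}$. The evidence that arrives as the window refills overwhelms this amount. The actions that are kept are still numerous enough to carry a correct herd through the purge.

The purged record has $e_t\ge p^{d_t}=e^{-o(t)}$. Robustness therefore does not require errors to decay exponentially in calendar time.

### 4.2 Generations

**Set-up.** Generation $n$ has $d_n=\lceil\varphi_n\rceil$ members. They act simultaneously after observing only the actions of generation $n-1$. Assume that $\varphi_n>0$, $\varphi_n/\log n\to\infty$ and $\varphi_{n+1}-\varphi_n\to0$. An example is $\varphi_n=n^\beta$ with $0<\beta<1$. Signals and types are as before.

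**Theorem 4.** *Under Assumption 1, learning is complete if $\alpha=\hat\alpha$. If (2) holds, incorrect learning has positive probability in state $R$.*

### 4.3 Random Samples

**Set-up.** Agent $t>1$ draws $d_t=\lceil\varphi(\log t)\rceil$ predecessors uniformly with replacement. She sees their actions but not their dates. Assume that $\varphi$ is positive, nondecreasing, unbounded and differentiable, with $\varphi'\to0$.

**Theorem 5.** *Under Assumption 1, if $\alpha=\hat\alpha$, the probability that a sociable agent errs tends to zero. If (2) holds, then in state $R$ the fraction of sociable agents who choose $L$ tends to one with positive probability.*

## 5 Conclusion

Records that yield the same long-run outcome under correct specification can differ sharply in their tolerance for error. Under Assumption 1, a regular record supports robust learning exactly when it retains a positive fraction of the history. Otherwise rational agents come to trust herds so much that the correct model lies on the boundary of incorrect learning. Partial deletions limit this trust and restore a margin for error.

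We have not determined the exact radius at intermediate coverage, or what happens when $d_t$ is of exact order $\log t$. Our positive results also leave open the case in which several sociable types with different models each have a substantial share.

## A Appendix

We use two inequalities from Hoeffding (1963).

- *Chernoff bound.* If each of $n$ binary variables has conditional success probability at most $v$, and $u\ge v$, then at least $un$ successes occur with probability at most $e^{-nK(u,v)}$. The symmetric bound holds for lower tails.
- *Azuma–Hoeffding bound.* A sum of $n$ martingale differences, each with conditional range of length at most one, is at least $y>0$ with probability at most $e^{-2y^2/n}$.

Give each agent two conditionally independent signals, one used if she is autarkic and one if she is sociable. This does not change the law of actions. Let her *intention* $i_t$ be the action she would take if sociable. Let $\mathcal G_t$ be generated by $i_t$ and all variables of earlier agents. Given the state, her type and her autarkic choice are independent of $\mathcal G_t$.

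At each window, the intention does at least as well as either constant action. Hence
$$\hat P^R(i_t=L,\ h_t\in S)+\hat P^L(i_t=R,\ h_t\in S)\le e_t(S). \tag{6}$$

### A.1 Proof of Lemma 1

Fix $j\in W_t$ and a realization $y$ of the actions in $[b_t,j)$. Since $b_j\le b_t$, agent $j$ observes $y$. Conditional on $y$, the density of $h_j$ under $\hat P^L$ with respect to $\hat P^R$ is thus $\lambda_j/\hat E^R[\lambda_j\mid y]$. Therefore
$$\hat E^L[g^L(\lambda_j)\mid y]\ge\frac{\hat E^R[\lambda_jg^R(\lambda_j)\mid y]}{\hat E^R[\lambda_j\mid y]}\ge\hat E^R[g^R(\lambda_j)\mid y].$$
The last step holds because nondecreasing functions of $\lambda_j$ have nonnegative covariance. Adding the autarkic terms gives
$$\hat P^L(a_j=L\mid y)-\hat P^R(a_j=L\mid y)\ge\kappa .$$
It follows that
$$\sum_a\sqrt{\hat P^L(a_j=a\mid y)\,\hat P^R(a_j=a\mid y)}\le\sqrt{1-\kappa^2}\le e^{-c_0}.$$
Now bound each minimum in $e_t(S)$ by the geometric mean. Sum out the last $n$ entries one at a time, and apply the Cauchy–Schwarz inequality to the remaining sum. ∎

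### A.2 Proof of Lemma 2

Let $N_n^a$ count the actions in $W_n$ that differ from $a$. Call $n$ an *$a$-date* if $N_n^a\le x_ad_n$, and *mixed* if it is neither an $L$-date nor an $R$-date. Since $x_L+x_R<1$, no date with $d_n>0$ is both. Define
$$m_n=e_n(\{n\text{ is mixed}\}),$$
$$v_n=m_n+\hat P^R(n\text{ is an }L\text{-date})+\hat P^L(n\text{ is an }R\text{-date}).$$
Then $e_n\le v_n\le3$.

We show that there is a $t_0$ with the following property. For every $A\ge1$ and $t\ge t_0$, if $v_j\le Ae^{-Gd_j}$ for all $j<t$, then the same bound holds at $t$. Taking $A=3e^{Gd_{t_0}}$ then proves the lemma. Below, "large $t$" never depends on $A$.

Write
$$d=d_t,\quad b=b_t,\quad b'=b_b,\quad b''=b_{b'},\quad \underline d=d_{b''},\quad U=(d+1)Ae^{-G\underline d}.$$
By regularity, $\underline d/d\to(1-\rho)^3>1/2$. Also $t-b'\le2d$.

**Step 1: mixed dates.** Let $n\in[b',t]$, so that $W_n\subset[b'',t)$. By (6) and the induction hypothesis,
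$$\hat P^\omega(i_j\ne\omega\text{ for some }j\in W_n)\le dAe^{-G\underline d}. \tag{7}$$
Off this event, $N_n^\omega$ equals the number of autarkic mistakes in $W_n$. That number is binomial with parameters $(d_n,p_\omega)$. By (i) and the Chernoff bound,
$$\hat P^\omega\big(N_n^\omega\ge(x_\omega-2\eta)d_n\big)\le U. \tag{8}$$

Let $S$ consist of the windows whose first $d_n-\lceil\eta d_n\rceil$ entries contain, for each $a$, at least $(x_a-2\eta)d_n$ actions different from $a$. For large $t$, every mixed window lies in $S$. By (8), $S$ has probability at most $U$ in both states. Lemma 1 gives
$$m_n\le Ue^{-\mu\underline d}\qquad\text{for }n\in[b',t]. \tag{9}$$

In the rest of Steps 1–3 we work under $\hat P^R$. Let $Z$ be the event that $i_j=L$ at some mixed date $j\in[b',t)$. By (6) and (9),
$$\hat P^R(Z)\le2dUe^{-\mu\underline d}.$$

**Step 2: new wrong herds.** Let $Y$ be the event that $[b',t]$ contains an $R$-date $\sigma$ and a later $L$-date $\tau$. On $Y\setminus Z$, choose such a pair with $\tau-\sigma$ minimal. All dates strictly between them are mixed and have intention $R$.

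Let $\xi_j$ indicate that agent $j$ is autarkic and chooses $L$. These variables are i.i.d. with mean $p_R$. The window $W_\tau$ contains at least $(1-x_L)d_\tau\ge d_\tau/2$ actions $L$. For a fixed pair $(\sigma,\tau)$ there are two cases.

*No intention in $W_\tau$ is $L$.* Then $\sum_{j\in W_\tau}\xi_j\ge d_\tau/2$. This has probability at most $e^{-D'\underline d}\le Ue^{-\mu\underline d}$.

*Some intention in $W_\tau$ is $L$.* It must occur at a date no later than $\sigma$. That event belongs to $\mathcal G_\sigma$ and has probability at most $U$ by (7). The actions $L$ in $W_\tau$ that precede $\sigma$ lie in $W_\sigma$, so there are at most $x_Rd_\tau$ of them. Moreover, by Assumption 1,
$$1-x_L-x_R>1-r_L-r_R=1-2\hat\alpha+p_L+p_R\ge p_R+p .$$
For large $t$ it follows that
$$\sum_{\sigma<j<\tau}\xi_j\ge(1-x_L-x_R)d_\tau-1\ge(p_R+p)d_\tau .$$
In this case $\sigma\in W_\tau$, so the sum has fewer than $d_\tau$ terms. It is independent of $\mathcal G_\sigma$. The case thus has probability at most $Ue^{-2p^2d_\tau}\le Ue^{-\mu\underline d}$.

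Summing over pairs,
$$\hat P^R(Y\setminus Z)\le2(2d+1)^2Ue^{-\mu\underline d}.$$

**Step 3: old wrong herds.** Suppose that $t$ is an $L$-date and that neither $Y$ nor $Z$ occurs. Then $[b',t]$ contains no $R$-date. Put $\ell=\lceil\zeta d\rceil$, which is at most $\underline d$ for large $t$. Again there are two cases.

*Some date in $[b-\ell,b]$ is an $L$-date.* This event is determined by the actions before $b$. By the induction hypothesis, its probability is at most $(\ell+1)Ae^{-Gd_{b-\ell}}$. Each action in $W_t$ equals $R$ with conditional probability at least $r_L$, while $N_t^L\le x_Ld$. By the Chernoff bound, this case has probability at most
$$(\ell+1)A\exp\{-Gd_{b-\ell}-dK(x_L,r_L)\}.$$

*No date in $[b-\ell,b]$ is an $L$-date.* Let $n\le t$ be the first $L$-date after $b$. The last $\ell$ dates of $W_n$ are mixed, so their intentions are $R$. We have
$$\hat P^R(a_j=R\mid\mathcal G_j)=r_L+(1-\hat\alpha)\mathbf 1\{i_j=R\}$$
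and $N_n^L\le r_Ld_n$. Hence
$$\sum_{j\in W_n}\Big(\hat P^R(a_j=R\mid\mathcal G_j)-\mathbf 1\{a_j=R\}\Big)\ge\ell/2 .$$
For fixed $n$, this inequality has probability at most $e^{-\zeta^2d/2}$ conditional on $\mathcal G_{b_n}$, by the Azuma–Hoeffding bound. In addition, $b_n\in[b',t]$ is not an $R$-date. That event belongs to $\mathcal G_{b_n}$ and has probability at most $U$ by (8). Summing over $n$, this case has probability at most $dUe^{-\mu\underline d}$.

**Step 4: closing the induction.** The same bounds hold with the states exchanged. Together with (9), they give, for an absolute constant $C$,
$$v_t\le CAd^3\Big(e^{-(G+\mu)\underline d}+e^{-Gd_{b-\ell}-d\min_aK(x_a,r_a)}\Big).$$
By (iii) and $\rho\le1/8$,
$$(G+\mu)(1-\rho)^3>G(1+4\rho)(1-\rho)^3\ge G.$$
Regularity gives $d-d_{b-\ell}=((1+\zeta)\rho+o(1))d$. For $\rho=0$ this follows from $d_{b-\ell}\ge\underline d$. Using (ii), both exponentials are therefore at most $e^{-(G+c)d}$ for some $c>0$ and all large $t$. So $v_t\le Ae^{-Gd}$ for large $t$. ∎

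### A.3 Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Let $y_j$ be the log ratio of the conditional probabilities of the realized action $j$ under $P$ and $Q$. Under $P$, it has conditional mean $k_j$ and is at most $\log(1/p)$. Its conditional second moment is bounded in terms of $p$.

For $u\in(0,1]$ we have $e^{uy_j}\le1+uy_j+u^2y_j^2/(2p)$. So the conditional mean of $e^{u(y_j-k_j)}$ is at most $e^{Cu^2}$, where $C=C(p)$. By Markov's inequality,
$$P\Big(\sum_j(y_j-k_j)>\varepsilon n\Big)\le e^{-(u\varepsilon-Cu^2)n}.$$
Choose $u$ small enough that $c=u\varepsilon-Cu^2>0$. On every other path with all $k_j\le k$, the ratio $P/Q$ is at most $e^{(k+\varepsilon)n}$. ∎

**Proof of Lemma 4.** Let $Q$ be the i.i.d. law under which $R$ has probability $p_L$. Under $\hat P^L$, replacing every intention by $L$ produces a sequence with law $Q$. It agrees with the actual sequence on $W_t$ unless some intention in $W_t$ is $R$. By (1) and (6),
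$$Q(\lambda_t<t)\le te_t+\sum_{j\in W_t}e_j\le2t\bar e_t. \tag{10}$$

*Part 1.* Condition on the actions before $b_t$, and apply Lemma 3 to the actions in $W_t$ with $\varepsilon=(\Gamma-k)/3$. For large $t$, the probability in question is at most $2te^{-2\varepsilon d_t}+e^{-cd_t}$. Since $d_t/\log t\to\infty$, the claim follows after decreasing $c$.

*Part 2.* Let $P'$ follow $Q$ before a date $T$, and the conditional probabilities of $P$ from $T$ on. Then $P'$ satisfies (3), and it is absolutely continuous with respect to $P$. By (10) and Part 1, the $P'$-probability that some date $t\ge b_T$ is not confident is at most
$$\sum_{t=b_T}^T2te^{-\Gamma d_t}+\sum_{t>T}2e^{-cd_t}.$$
This is below one for large $T$. Hence $\lambda_t\to\infty$ with positive probability under $P'$, and so under $P$. ∎

### A.4 Proof of Theorem 3

Beliefs, errors and perceived laws now refer to the purged record, whose window lengths are $\tilde d_t$. Let $P$ be $\delta$-close in state $L$, with $\delta<\delta_0$. State $R$ is symmetric. Put $C=8\log(1/p)/c_0$, so that $\delta_0=c_0/(C+1)\le c_0/8$.

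Fix a large $n$, and write $T=T_n$, $u=u_n$ and $d=d_T$. For $t\in[T,T_{n+1})$,
$$\tilde d_t=\min\{d_t,\ t-T+u\}.$$
In particular, $\tilde d_t/\log t\to\infty$. Four applications of $t\mapsto b_t$ take $T+4d$ to a date no later than $T$. Regularity therefore gives $d_{T+4d}\le2d$. Let $I_n$ be the set of dates in $[T+Cu,T+4d]$.

**Dates in $I_n$.** Here $\tilde d_t\ge(t-T)/4$. Under $\hat P^L$, the windows from $T$ on depend on the earlier history only through its last $u$ actions. Each realization of those actions has probability at least $p^u\ge e^{-c_0(t-T)/8}$. By (1) and Lemma 1, every history satisfies
$$\hat P^L(\lambda_t<t\mid a_1,\dots,a_{T-1})\le p^{-u}te_t\le te^{-c_0(t-T)/8}.$$
Apply Lemma 3 to the actions in $[T,t)$. We have $\delta<c_0/8$, $t\le2T$ and $t-T\ge u$, where $u/\log T\to\infty$. So $P(\lambda_t<t)\le2e^{-c(t-T)}$ for a fixed $c>0$. The sum over $I_n$ is $O(e^{-cu_n})$, which is summable in $n$. Almost surely, all dates in $I_n$ are confident for all large $n$.

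**Other dates in $[T,T_{n+1})$.** We claim that $\tilde d_j\ge\tilde d_t/(C+1)$ for all $j\in[\tilde b_t,t]$.

If $t<T+Cu$, then $\tilde d_t\le(C+1)u$, and every $j\in[T-u,t]$ has $\tilde d_j\ge u$. For $j<T$ this uses $d_j\ge d/2$ and $j-T_{n-1}\ge T/2-u$.

If $t>T+4d$, then $\tilde b_t=b_t$, and every $j\in[b_t,t]$ has $b_j\ge T$. Hence $\tilde d_j=d_j\ge d_t/2$. This proves the claim.

Lemma 1 now gives $\bar e_t\le e^{-\delta_0\tilde d_t}$ at these dates. By (4), Lemma 4.1 and the Borel–Cantelli lemma, almost surely only finitely many of them fail to be confident after a fully confident window.

For large $n$, the window of the first date after $I_n$ lies inside $I_n$. By induction on the date, almost surely all large dates are confident. ∎

### A.5 Proofs of Theorems 4 and 5

Both proofs use the same decision rule. Fix $G\in(0,D)$. Choose $x_a$ and $\varepsilon>0$ such that, for both $a$,
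$$p_a+2\varepsilon<x_a<r_a-2\varepsilon,\qquad K(x_a,p_a+2\varepsilon)\ge G .$$
Let $X$ be the observed share of $L$ actions. The rule chooses $L$ with probability $f(X)$, where $f$ is zero up to $x_R$, one from $1-x_L$ on, and linear in between. The error $e$ of the observation is at most $\hat E^Rf(X)+\hat E^L(1-f(X))$.

In state $R$, a share $M$ of wrong intentions corresponds to an expected share $\nu(M)=p_R+(1-\hat\alpha)M$ of $L$ actions. We have $\nu(1)=1-r_L$, and $f$ is convex on $[0,1-x_L]$. So there is a $c>0$ with
$$f(\nu(M)+2\varepsilon)\le(1-2c)M\qquad\text{for }M\in[0,1]. \tag{11}$$
We take $c$ small enough that the symmetric bound also holds in state $L$.

Below, $Q$ is as in A.3 and $x=\alpha(1-q^R)$. When (2) holds, we take $G>K(x,p_L)$.

**Proof of Theorem 4.** Let $\lambda_n$ and $e_n$ refer to the actions of generation $n$. Given the state and that generation's intentions, its actions are independent. Consider state $R$.

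If $M=0$, the conditional mean of $f(X)$ is at most $e^{-Gd_n}$. If $M>0$, then $M\ge1/d_n$. By (11), the conditional mean is then at most
$$(1-2c)M+e^{-8\varepsilon^2d_n}\le(1-c)M$$
for large $n$. Adding the two states and using (6),
$$e_n\le(1-c)e_{n-1}+2e^{-Gd_n}.$$
Since $\varphi_{n+1}-\varphi_n\to0$, this gives $e_n=O(e^{-Gd_n})$. Complete learning at $\alpha=\hat\alpha$ follows from (1) and the Borel–Cantelli lemma.

As in (10), $Q(\lambda_n<n)\le ne_n+d_ne_{n-1}$. After any history with $\lambda_{n-1}\ge n-1$, the true actions of generation $n$ in state $R$ are i.i.d., and $R$ has probability $x+o(1)$. Under (2), Lemma 3 bounds the conditional probability of $\lambda_n<n$ by $2e^{-c'd_n}$, for some $c'>0$ and all large $n$. These bounds are summable. For large $n$, some realization has $\lambda_n\ge n$, and every realization has positive probability. Hence $\lambda_n\to\infty$ with positive probability. ∎

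**Proof of Theorem 5.** Consider state $R$, and let $M$ be the share of wrong intentions among the first $t-1$ agents. By the Azuma–Hoeffding bound, their share of $L$ actions is at most $\nu(M)+\varepsilon$, except with probability $e^{-2\varepsilon^2(t-1)}$.

Condition on a past outside this exceptional event. If $M\le\varepsilon$, the mean of $f(X)$ is at most $e^{-Gd_t}$. If $M>\varepsilon$, it is at most $(1-2c)M+e^{-2\varepsilon^2d_t}\le(1-c)M$ for large $t$. Adding the two states gives, for large $t$,
$$e_t\le\frac{1-c}{t-1}\sum_{j<t}e_j+3e^{-Gd_t}.$$
The sequence $w_t=e^{-G\varphi(\log t)}$ is slowly varying, so $\sum_{j<t}w_j\sim tw_t$. By induction, $e_t=O(e^{-Gd_t})$. With (6), this proves the first claim.

Let $z_t$ be the share of $R$ actions before $t$. Under $\hat P^L$, it follows that $z_t\to p_L$ in probability. So for any $\theta>0$ and large $t$, every sample $h$ satisfies $\hat P^L(h)\ge e^{-\theta d_t}Q(h)/2$. By (1),
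$$Q(\lambda_t<d_t)\le2e^{\theta d_t}d_te_t .$$

Under (2), choose $\beta>0$ such that $K(z,p_L)<G$ on $J=[x-2\beta,x+2\beta]\subset(0,1)$. By Lemma 3 with $\theta$ small, the conditional probability of $\lambda_t<d_t$ tends to zero, uniformly over histories with $z_t\in J$. On these histories, the true probability of action $R$ in state $R$ is therefore $x+o(1)$.

Take a large $T$ and a history with $|z_T-x|\le\beta/2$. It has positive probability. Let $H_t$ be the number of $R$ actions in $[T,t)$ minus the sum of their conditional probabilities. Up to and including the first exit from $J$,
$$|z_t-x|\le\beta/2+|H_t|/(t-1).$$
For large $T$, the Azuma–Hoeffding bound shows that $|H_t|\le\beta(t-1)$ for all $t\ge T$ with positive probability. On that event, $z_t$ never leaves $J$. Since $H_t/t\to0$ almost surely, we then have $z_t\to x$. Autarkic agents alone contribute a limiting share $x$ of $R$ actions. The fraction of sociable agents who choose $R$ thus tends to zero. ∎
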